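# How Much Linearity Does Minimax Optimal Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

LSVI-UCB++ (He et al., 2023) learns linear Markov decision processes (MDPs) with the optimal regret $\tilde O(d\sqrt{H^3K})$, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. We ask whether its linear model must be correct away from the optimum. Call a stage *$\rho$-linear* if the model predicts exactly the joint law of the features of all $\rho$-optimal actions at the next state. If $m$ stages in the first half of the episode are only $\rho$-linear, and $\rho$ is at most the statistical accuracy $d\sqrt{H^3/K}$, we prove that the minimax regret for fixed $m$ and large $K$ is $\tilde\Theta(d^{1+m/2}\sqrt{H^3K})$. For fixed $\rho>0$ the leading term $d\sqrt{H^3K}$ returns, but a polynomial burn-in does not. Even when $\rho$ is a constant fraction of $H$, every algorithm can be forced into linear regret for $2^{\Omega(\min\{d,H\})}$ episodes.

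## 1 Introduction

The worst-case regret of reinforcement learning (RL) in linear MDPs is known. He et al. (2023) proved the bound $\tilde O(d\sqrt{H^3K}+d^7H^8)$ for LSVI-UCB++, whose leading term matches the lower bound of Zhou et al. (2021). Since that term is optimal up to logarithms, we study how far the assumption behind it can be weakened.

Their analysis suggests that there is room. It splits the value estimate into the optimal value function $V^*$ and a remainder. Only $V^*$ and its variance enter the leading term, and the remainder is charged to the burn-in. Moreover, once the action-value estimates are within $\rho/2$ of $Q^*$, every regression target depends on the next state only through its $\rho$-optimal actions. This leads to the following question:

> *Does the guarantee of LSVI-UCB++ remain attainable if the linear model is correct only about near-optimal actions?*

We show that it does not, for any algorithm. Our contributions are as follows.

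- We prove that each stage which is linear only near the optimum multiplies the regret by $\tilde\Omega(\sqrt d)$. A single such stage, among $H-1$ exactly linear ones, brings back the $d^{3/2}$ dependence of LSVI-UCB (Jin et al., 2020). In our instances the variance of $V^*$, and indeed its whole law, is what the linear model predicts.
- We give an efficient variant of LSVI-UCB++ that matches this lower bound in $d$, $H$ and $K$.
- For a fixed radius $\rho>0$, we separate the rate from the burn-in. The leading term $d\sqrt{H^3K}$ is attainable even if no stage is exactly linear, while the burn-in must grow exponentially with the number of such stages.

| Model | Upper bound | Lower bound |
|---|---|---|
| Linear MDP | $d\sqrt{H^3K}$ (He et al., 2023) | $d\sqrt{H^3K}$ (Zhou et al., 2021) |
| $m$ stages $\rho$-linear, $\rho\le d\sqrt{H^3/K}$ | $d^{1+m/2}\sqrt{H^3K}$ | $d^{1+m/2}\sqrt{H^3K}$ |
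| All stages $\rho$-linear, $\rho=cH$ | $d\sqrt{H^3K}+(dH\log K)^{O(H)}$ | $HK$ for $K\le 2^{c\min\{d,H\}}$ |

*Table 1. Regret up to logarithmic factors. The first two rows assume large $K$. The last two rows are from this work.*

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $[x]_{[0,1]}$ denotes truncation. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, whose powers may depend on $m$.

## 2 Related Work

**Linear MDPs.** The model is due to Yang and Wang (2019) and Jin et al. (2020). The optimal rate was obtained by He et al. (2023) and, independently, by Agarwal et al. (2023). Zhao et al. (2026) made the bound of LSVI-UCB++ variance-dependent and lowered its additive term to $d^5H^4$. Zanette et al. (2020) obtained $\tilde O(dH^2\sqrt K)$ under linear Bellman completeness. All of these assumptions also constrain the backups of value functions far from $V^*$.

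**Hardness under realizability.** Nearly orthogonal features can amplify errors by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Weisz et al. (2021) iterated this effect to prove an exponential lower bound when only $Q^*$ is linear. They also gave an $\tilde O(H^5d^{H+1}/\varepsilon^2)$ upper bound with a generative model. Wang et al. (2021) proved exponential hardness online under a constant gap. Appendix A compares these constructions with ours.

**Estimating optimal values.** Part of our instance is a linear MDP whose optimal values are hard to estimate. The corresponding question for linear bandits is studied in arXiv:2612.11476. We use a random-coding argument based on soft covering (Wyner, 1975; Han and Verdú, 1993).

## 3 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown kernels $\mathbb P_h$. The features $\phi(s,a)\in\mathbb R^d$ are known, and $\|\phi\|_2\le1$. We write $[\mathbb P_hf](s,a)$ and $[\mathbb V_hf](s,a)$ for the mean and variance of $f$ at the next state. The regret is
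$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

Stage $h$ is *linear* if there is a vector $\theta_h$ of signed measures, with $\|\int f\,d\theta_h\|_2\le\sqrt d\,\|f\|_\infty$, such that
$$[\mathbb P_hf](s,a)=\Big\langle\phi(s,a),\int f\,d\theta_h\Big\rangle\quad\text{for all }(s,a)\tag{1}$$
and all bounded measurable $f$. In a linear MDP every stage is linear.

**Definition 3.1.** Let $\rho\ge0$. An action is *$\rho$-optimal* at $(h,s)$ if $Q_h^*(s,a)\ge V_h^*(s)-\rho$. The *$\rho$-view* of $s$ at stage $h$ is the set of pairs $(r_h(s,a),\phi(s,a))$ over all $\rho$-optimal $a$; it is empty at stage $H+1$. Stage $h$ is *$\rho$-linear* if (1) holds for all bounded measurable $f$ that depend on the state only through its $\rho$-view at stage $h+1$.

For $\mathcal N\subseteq[H]$, let $\mathcal M(\mathcal N,\rho)$ be the class of MDPs that are $\rho$-linear at the stages in $\mathcal N$ and linear at all others. The learner knows $\mathcal N$ and $\rho$, and we put $m=|\mathcal N|$.

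Backward induction gives $Q_h^*=r_h+\langle\phi,w_h^*\rangle$ throughout this class, with $w_h^*=\int V^*_{h+1}d\theta_h$. The class is much more restrictive than that. Let $Q$ be any function of $(r_{h+1},\phi)$ within $\rho/2$ of $Q^*_{h+1}$, and let $V=\max_aQ$. The maximum is attained at a $\rho$-optimal action, so $\mathbb P_hV$, $\mathbb P_hV^2$ and all higher moments are exactly linear.

## 4 The Hard Instances and the Algorithm

### 4.1 The Hard Instances

Let $H\ge16$ and $\emptyset\ne\mathcal N\subseteq[\lfloor H/2\rfloor]$. For a sufficiently small absolute constant $c>0$, assume that
$$G:=c\min\Big\{\sqrt{d/\log(HK)},\ H/\rho\Big\}\ge1,\tag{2}$$
where division by zero gives $\infty$. Set
$$n=\Big\lfloor\frac{d-2}4\Big\rfloor,\quad N=100HK,\quad H_0=\Big\lfloor\frac H2\Big\rfloor+1,\quad L=\Big\lfloor\frac H4\Big\rfloor-1,$$
$$\gamma=\frac1{1536\,G},\quad \epsilon=\min\Big\{\frac1{384},\ \max\Big\{d\sqrt{\frac HK},\frac{5\rho}L\Big\}\Big\},\quad T=\Big\lfloor\Big(\frac n{1600\,\epsilon}\Big)^2\Big\rfloor.$$
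Then $L\ge H/8$. For small $c$, condition (2) makes $n$ larger than any given constant and gives
$$N\le e^{n/200},\quad n\gamma^2\ge6\log N,\quad \frac{5\rho}L\le\min\{\epsilon,\gamma\},\quad n\le T\le\max\{n^2,K\}.\tag{3}$$

For $b\in[-1,1]^n$, the *coin* $b$ answers a query $x\in\{\pm1\}^n$ with a fresh random bit of mean $\frac12-3\epsilon+4\epsilon\langle x,b\rangle/n$.

**Lemma 4.1.** There are vectors $u_1,\dots,u_N\in\{\pm1\}^n$ and nonempty lists $\mathcal C_1,\dots,\mathcal C_N$ of words in $\{\pm1\}^n$ with the following properties.

1. The correlations $\chi(j,j')=\langle u_j,u_{j'}\rangle/n$ satisfy $|\chi(j,j')|\le\gamma$ for $j\neq j'$.
2. Words from different lists have inner product at most $n/2$.
3. Fix $j$ and a randomized adaptive test that queries a coin $b$ at most $T$ times. Its acceptance probability changes by at most $1/N$ when $b$ is drawn uniformly from $\mathcal C_j$ instead of $\{\pm1\}^n$.

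An instance is indexed by a label $j^*\in[N]$ and words $b_1,\dots,b_L\in\mathcal C_{j^*}$. Features and rewards do not depend on this index.

**Amplitudes.** Call $h$ a *label stage* if $h-1\in\mathcal N$. Let $\mathcal D=\mathcal N\cup(\mathcal N+1)$ and $h_1=\min\mathcal N$. Put $\epsilon_h=\epsilon$ for $h>H_0$ and $\epsilon_h=0$ for $h\le h_1$. For $h=H_0,\dots,h_1+1$, put $\epsilon_h=\epsilon_{h+1}$ if $h\notin\mathcal D$, and otherwise
$$p_h=\min\Big\{\frac12,\frac1{24\eta_h\epsilon_{h+1}}\Big\},\qquad\Delta_h=p_h\epsilon_{h+1},\qquad\epsilon_h=\eta_h\Delta_h.$$
Here $\eta_h=1/(12\gamma)$ at label stages and $\eta_h=1/8$ otherwise. Thus $\epsilon_h\le1/24$ for every $h$. Finally, set
$$P=\prod_{h\in\mathcal D\setminus\{h_1\}}p_h,\qquad p_{h_1}=\min\Big\{\frac12,\frac{LT}{6KP}\Big\},\qquad\Delta_{h_1}=p_{h_1}\epsilon_{h_1+1}.$$

**Tilts.** For $|t|\le1$, let $\nu_t$ have density $(1+t\zeta)/2$ on $[-1,1]$. Its mean is $t/3$. Let $\Lambda_t$ be the increasing map that carries $\nu_0$ to $\nu_t$. Equating distribution functions gives $\Lambda_t(\zeta)-\zeta=t(1-\Lambda_t(\zeta)^2)/2$, so
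$$|\Lambda_t(\zeta)-\zeta|\le|t|/2.\tag{4}$$

**States.** There are two absorbing states, $\mathsf{good}$ and $\mathsf{bad}$. A label stage $h$ has *label states* $(h,j',\zeta)$, with $j'\in[N]$ and $\zeta\in[-1,1]$. Every other stage $h\le H_0+L$ has *track states* $(h,i,\omega)$, with $i\in[n]$ and $\omega\in\{\pm1\}$. Each episode starts at $(1,1,+1)$.

**Features.** Features are probability vectors on $4n+2$ coordinates, padded with zeros to dimension $d$. The basis vectors are $\mathbf e_{\mathsf{good}}$, $\mathbf e_{\mathsf{bad}}$, track coordinates $\mathbf t_{i,\omega}$ and coin coordinates $\mathbf c_{i,\omega}$. The absorbing states have features $\mathbf e_{\mathsf{good}}$ and $\mathbf e_{\mathsf{bad}}$. The other states have the following actions, repeated as needed to fill a common action set.

- For $h\in[H_0]\setminus\mathcal D$, the state $(h,i,\omega)$ has one action, with feature $\mathbf t_{i,\omega}$.
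- For $h\in\mathcal D$, a state $s$ of stage $h$ has actions $j\in[N]$, with
$$\phi(s,j)=\frac{p_h}n\sum_{i=1}^n\mathbf t_{i,u_{j,i}}+\frac{1-p_h}2(\mathbf e_{\mathsf{good}}+\mathbf e_{\mathsf{bad}})+\big(o(s,j)-\Delta_h\big)(\mathbf e_{\mathsf{good}}-\mathbf e_{\mathsf{bad}}).$$
At a track state $(h,i,\omega)$, the *offset* is $o(s,j)=\epsilon_h\omega u_{j,i}$. At a label state $(h,j',\zeta)$, it is
$$o(s,j)=\tfrac18\Lambda_{24\epsilon_h\chi(j',j)}(\zeta)\ \text{ for }j\ne j',\qquad o(s,j')=\tfrac18\zeta.$$
All coordinates are nonnegative because $|o(s,j)-\Delta_h|\le1/4$.
- For $h=H_0+\ell$ with $\ell\in[L]$, put $q_\ell=1/(L-\ell+1)$. The state $(h,i,\omega)$ has one action for each word $x$ in $\bigcup_{j:u_{j,i}=\omega}\mathcal C_j$, with feature
$$(1-q_\ell)\mathbf t_{i,\omega}+\frac{q_\ell}n\sum_{i'=1}^n\mathbf c_{i',x_{i'}}.$$
It also has a fallback action, with feature $(1-q_\ell)\mathbf t_{i,\omega}+q_\ell[(\frac12-\epsilon)\mathbf e_{\mathsf{good}}+(\frac12+\epsilon)\mathbf e_{\mathsf{bad}}]$.

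**Rewards.** We take $r_h=\langle\phi,\mathbf e_{\mathsf{good}}\rangle$ in the last $L$ stages and $r_h=0$ before. The return of an episode is $L$ if it reaches $\mathsf{good}$ and $0$ otherwise.

**Transitions.** Each coordinate of $\theta_h$ is a probability measure.

- The coordinate $\mathbf e_{\mathsf{good}}$ leads to $\mathsf{good}$.
- At stage $H_0+\ell$, the coordinate $\mathbf c_{i,\omega}$ leads to $\mathsf{good}$ with probability $\frac12-3\epsilon+4\epsilon\omega b_{\ell,i}$.
- For $h<H_0+L$ outside $\mathcal N$, the coordinate $\mathbf t_{i,\omega}$ leads to $(h+1,i,\omega)$.
- For $h\in\mathcal N$, it leads to $(h+1,j^*,\zeta)$ with $\zeta\sim\nu_{24\epsilon_{h+1}\omega u_{j^*,i}}$.

All remaining mass goes to $\mathsf{bad}$. We set $\mathbb P_h=\langle\phi,\theta_h\rangle$, with one exception. **If $h\in\mathcal N$ and an action $j\ne j^*$ is taken at a track or label state of stage $h$, then the mass $p_h$ on the track coordinates goes instead to $(h+1,j,\zeta)$ with $\zeta\sim\nu_0$.**

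### 4.2 The Algorithm

Here and in Appendix C we divide rewards and $\rho$ by $H$, so values lie in $[0,1]$. Write $\phi_{k,h}=\phi(s_h^k,a_h^k)$ and
$$\Sigma_{k,h}=I+\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}\phi_{i,h}^\top,\qquad\hat w_{k,h}(f)=\Sigma_{k,h}^{-1}\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}f(s_{h+1}^i).$$

**Algorithm 1.** The parameters are $(\alpha_h,\beta_h,\tau_h,\kappa_h)_{h\in[H]}$. Let $Q_{0,h}=1$, $Q_{k,H+1}=0$ and $V_{k,h}=\max_aQ_{k,h}$. In episode $k$:

1. If $k=1$, or some $\det\Sigma_{k,h}$ has more than doubled since the last update, set for $h=H,\dots,1$
$$Q_{k,h}=\min\Big\{Q_{k-1,h},\ \big[r_h+\phi^\top\hat w_{k,h}(V_{k,h+1})+\beta_h\|\phi\|_{\Sigma_{k,h}^{-1}}\big]_{[0,1]}\Big\}.$$
Otherwise keep all estimates unchanged.
2. At stage $h$, if $\max_a\|\phi(s_h^k,a)\|_{\Sigma_{k,h}^{-1}}>\kappa_h$, play a maximizer and call the step *forced*. Otherwise act greedily for $Q_{k,h}$.
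3. With $z_{k,h}=\|\phi_{k,h}\|_{\Sigma_{k,h}^{-1}}$, set $\sigma_{k,h}^2=\max\{\alpha_h,\hat v_{k,h},\tau_hz_{k,h}\}$, where
$$\hat v_{k,h}=\big[\phi_{k,h}^\top\hat w_{k,h}(V_{k,h+1}^2)\big]_{[0,1]}-\big[\phi_{k,h}^\top\hat w_{k,h}(V_{k,h+1})\big]_{[0,1]}^2.$$

The variance weights, running minimum and rare updates follow He et al. (2023). The weight $\tau_hz_{k,h}$ comes from He et al. (2022) and Zhou and Gu (2022). We add stage-dependent parameters and forced steps, and we need no pessimistic estimate.

## 5 Main Results

**Theorem 5.1.** Let $H\ge16$, let $\mathcal N$ be any set of $m\ge1$ stages in $[\lfloor H/2\rfloor]$, and assume (2). For every algorithm there is an MDP in $\mathcal M(\mathcal N,\rho)$, with a fixed initial state and known linear rewards, on which
$$\mathbb E[\mathrm{Regret}(K)]=\Omega\Big(\min\Big\{HK,\ \ G^m d\sqrt{H^3K},\ \ G^m\frac{d^2H^3}\rho\Big\}\Big).$$
The implied constant is absolute.

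The upper bounds allow any $\mathcal N\subseteq[H]$ and adaptively chosen initial states. Let $\iota=10\log(2dHK/\delta)$, and let $C$ be a large absolute constant.

**Theorem 5.2.** For suitable parameters, on every MDP in $\mathcal M(\mathcal N,0)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C(Cd\iota)^{m/2}\,d\sqrt{H^3K\iota^3}+C(Cd\iota)^m d^6H^4\iota^6.$$

**Theorem 5.3.** Let $0<\rho\le H$. For suitable parameters, on every MDP in $\mathcal M(\mathcal N,\rho)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le Cd\sqrt{H^3K\iota^3}+(dH\iota)^{C(m+1)}/\rho^2.$$

Since $\mathcal M(\mathcal N,\rho)\subseteq\mathcal M(\mathcal N,0)$, Theorem 5.1 and Theorem 5.2 with $\delta=1/K$ determine the rate.

**Corollary 5.4.** Fix $m\ge1$ and let $H,\mathcal N$ be as in Theorem 5.1. Suppose that $d^{m+10}H^5\le K\le e^{c^2d}/H$ and $\rho\le d\sqrt{H^3/K}$. Then the minimax expected regret over $\mathcal M(\mathcal N,\rho)$ is
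$$\tilde\Theta\big(d^{1+m/2}\sqrt{H^3K}\big).$$

The upper limit on $K$ is harmless: beyond it, $d$ is itself a logarithmic factor.

**Corollary 5.5.** There is an absolute $c'>0$ with the following property. If $16\le H\le2^{c'd}$ and $K\le2^{c'\min\{d,H\}}$, then every algorithm has expected regret $\Omega(HK)$ on some MDP whose stages are all $(c'H)$-linear.

*Proof.* Take $\mathcal N=[\lfloor H/2\rfloor]$ in Theorem 5.1. For small $c'$ we have $G\ge2$ and $G^m\ge K$. ∎

**Computational Complexity.** Algorithm 1 runs in time polynomial in $d,H,K,|\mathcal A|$ and updates its value estimates at most $dH\iota$ times.

## 6 Overview of Key Techniques

### 6.1 Amplification Under a Linear Law

Tilting the uniform density by $t$ has the same effect in law as moving each point by at most $|t|/2$. The linear model prescribes that action $j$ tilt the next optimal value in proportion to $\chi(j,j^*)$.

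For $j=j^*$ we apply the tilt itself. For $j\ne j^*$ the tilt is smaller by a factor $\gamma\approx d^{-1/2}$, and we move points instead. The next state stores one moved point for every candidate label, in the feature of the corresponding action, so it reveals nothing about $j^*$. The moves are too small to change the optimal action. A gap $\Delta$ at one stage therefore supports a gap of order $\Delta/\gamma$ at the stage before it.

### 6.2 Hiding the Label in a Linear MDP

The amplification must start from a gap of order $d\sqrt{H^3/K}$. At that scale the learner can acquire order $d$ bits about each $b_\ell$, while $j^*$ has only $\log N$ bits. A bound on the amount of information is therefore not enough.

Random lists ensure that the information acquired says almost nothing about $j^*$. To handle adaptive queries, we bound all likelihood ratios deterministically by the regret of an online learning algorithm.

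### 6.3 Propagating Errors in Two Norms

We split the errors $V_k-V^*$ along the data into a part bounded in $\ell_2$ and a part bounded in $\ell_1$. A stage in $\mathcal N$ multiplies the first by $\sqrt d$. The uncertainty weights keep the second in the additive term. When $\rho>0$, forced steps ensure that almost every regression target depends only on the $\rho$-view, and then only the $\ell_1$ part is amplified.

## 7 Conclusions and Future Work

Linearity within a fixed distance of the optimum suffices for the leading term of LSVI-UCB++, but not for its polynomial burn-in. Linearity within the statistical accuracy does not even preserve the leading term.

Several gaps remain. Our rates match up to $\iota^{O(m)}$. For fixed $\rho$, our bounds on the burn-in are both exponential in $m$, but they differ in the base and in the power of $1/\rho$. We also do not know whether an algorithm can adapt to unknown $\mathcal N$ and $\rho$.

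## A Comparison with Weisz et al. (2021) and Wang et al. (2021)

We borrow the hidden action among nearly orthogonal vectors, and its repeated amplification, from Weisz et al. (2021). The idea of leaking probability to keep the gaps large is from Wang et al. (2021). Our stages $H_0+1,\dots,H_0+L$ adapt the absorbing chain of Zhou et al. (2021).

The first two constructions guarantee linearity of the *mean* of $V^*$, and they use nonlinear transitions throughout the episode. They do not settle whether linear higher moments, completeness near $Q^*$, or exact linearity at most stages would restore the optimal rate. Our instances can have all three properties at once. The transport of Section 6.1 provides the first two, and the tracks and lists provide the third with the sharp factor $d\sqrt{H^3K}$.

## B Detailed Proof of Theorem 5.1

### B.1 Proof of Lemma 4.1

Draw all $u_j$, and $M=\lceil e^{n/25}\rceil$ words for each list, independently and uniformly. By Hoeffding's inequality and (3), property 1 fails with probability at most $N^2e^{-n\gamma^2/2}\le1/N$. Property 2 fails with probability at most $(NM)^2e^{-n/8}\le4e^{-0.035n}$.

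For a transcript $\xi$ of $T$ queries and answers, let $p_b(\xi)$ be the product of the probabilities of the answers under coin $b$. The log loss of one answer is convex in $b\in[-1,1]^n$. Its gradient has norm at most $16\epsilon/\sqrt n$, because all means lie in $[1/4,3/4]$.

Projected online gradient descent started at $0$ has regret at most $RB\sqrt T$ against comparators of norm at most $R$ when gradients have norm at most $B$ (Zinkevich, 2003). Here this is $16\epsilon\sqrt T\le n/100$. Let $\hat p(\xi)$ be the product of the probabilities that its iterates assign to the answers. Then, for every $\xi$ and $b$,
$$0\le f_\xi(b):=p_b(\xi)/\hat p(\xi)\le e^{n/100}.$$

Fix $\xi$ and $j$. By Hoeffding's inequality, the averages of $f_\xi$ over $\mathcal C_j$ and over $\{\pm1\}^n$ differ by more than $1/N$ with probability at most
$$2\exp\big(-2MN^{-2}e^{-n/50}\big)\le2\exp(-2e^{n/100}).$$
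There are $N2^{(n+1)T}$ pairs $(j,\xi)$, and $T\le n^2e^{n/200}$. For large $n$, some draw therefore satisfies properties 1 and 2 and has no such deviation.

Now fix the internal randomness of a test and pad it to exactly $T$ queries. The numbers $\hat p(\xi)$ sum to one over the transcripts consistent with the test. Its acceptance probability is the sum of $\hat p(\xi)\,\mathbb E_bf_\xi(b)$ over the accepting ones, and so it changes by at most $1/N$. ∎

### B.2 Values and Local Linearity

**Lemma B.1.** At each label stage $h$ we have $L\Delta_h/2>\rho$. Moreover,
$$K\Delta_{h_1}\ge\min\{K/768,\ KG^m\epsilon/2,\ LTG^m\epsilon/6\}.$$

*Proof.* At a label stage, $\epsilon_h=\min\{64G\epsilon_{h+1},1/24\}$. At any other $h\in\mathcal D\setminus\{h_1\}$, we have $\epsilon_h=\epsilon_{h+1}/16$, and $h+1$ is a label stage. Let $a(h)$ count the label stages from $h$ on. Backward induction gives
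$$\epsilon_h\ge\min\{G^{a(h)}\epsilon,\ 1/384\}\qquad(h>h_1),$$
with an extra factor $16$ at label stages.

In particular, $\Delta_h=\min\{\epsilon_{h+1},\gamma\}/2\ge\min\{\epsilon,\gamma\}/2$ at label stages. The first claim follows from (3).

For the second, the display gives $\epsilon_{h_1+1}\ge\min\{G^m\epsilon,1/384\}$. Also $\epsilon_{h_1+1}=\epsilon P\prod_{h\in\mathcal D\setminus\{h_1\}}\eta_h\ge\epsilon PG^m$, since $m$ factors equal $128G$ and fewer than $m$ equal $1/8$. Use the first bound if $p_{h_1}=1/2$ and the second otherwise. ∎

**Lemma B.2.** Every instance belongs to $\mathcal M(\mathcal N,\rho)$. At every track or label state of a stage $h\in\mathcal D$, each action $j\ne j^*$ has gap at least $L\Delta_h/2$.

*Proof.* We show by backward induction that
$$\frac{V_h^*(h,i,\omega)}L=\frac12+\epsilon_h\omega u_{j^*,i}\ \text{ at track states},\qquad\frac{V_h^*(s)}L=\frac12+o(s,j^*)\ \text{ at label states}.\tag{5}$$

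For $h>H_0$, absorption happens by stage $H_0+L$, at a time that does not depend on the actions. If $\omega=u_{j^*,i}$, the word $b_\ell$ is available at stage $H_0+\ell$, and it gives the largest possible success probability $\frac12+\epsilon$. Otherwise every available word gives at most $\frac12-\epsilon$ by Lemma 4.1, and the fallback attains this value. This proves (5) for $h>H_0$. The step for $h\in[H_0]\setminus\mathcal D$ is immediate.

Let $h\in\mathcal N$. By the induction hypothesis on gaps and Lemma B.1, $j^*$ is the only $\rho$-optimal action at a label state $s'$ of stage $h+1$. The $\rho$-view and the optimal value of $s'$ are therefore functions of $o(s',j^*)$. Take an action $j\ne j^*$ and condition on reaching a label state.

- Under $\mathbb P_h$, we have $8o(s',j^*)=\Lambda_{24\epsilon_{h+1}\chi(j,j^*)}(\zeta)$ with $\zeta\sim\nu_0$. Its law is $\nu_{24\epsilon_{h+1}\chi(j,j^*)}$.
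- Under $\langle\phi,\theta_h\rangle$, we have $8o(s',j^*)=\zeta$, with law $\frac1n\sum_i\nu_{24\epsilon_{h+1}u_{j,i}u_{j^*,i}}$. This is the same law, because $\nu_t$ is affine in $t$.

The two kernels agree in every other respect. Hence stage $h$ is $\rho$-linear, and (1) holds for $V_{h+1}^*$.

Now let $h\in\mathcal D$. By (5) and the mean of $\nu_t$, the coordinate $\mathbf t_{i,\omega}$ of $\theta_h$ integrates $V^*_{h+1}/L$ to $\frac12+\epsilon_{h+1}\omega u_{j^*,i}$. Therefore
$$Q_h^*(s,j)/L=\tfrac12+o(s,j)-\Delta_h\big(1-\chi(j,j^*)\big).$$
At a track state, $|o(s,j)|\le\Delta_h/8$. At a label state, (4) gives $|o(s,j)-\zeta/8|\le\frac32\gamma\epsilon_h=\Delta_h/8$. So $j^*$ beats every other action by at least $L\Delta_h(1-\gamma-\frac14)\ge L\Delta_h/2$, and (5) follows at stage $h$. ∎

### B.3 Proof of Theorem 5.1

Consider a reference experiment in which $b_1,\dots,b_L$ are independent and uniform on $\{\pm1\}^n$, and the exception in Section 4.1 applies to *every* action $j$. This experiment does not involve $j^*$.

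The learner plays at most $HK$ labels. So some label, which we choose as $j^*$, is played with probability at most $HK/N=1/100$.

Whatever the actions, an episode is absorbed at stage $H_0+\ell$ with probability $p_{h_1}P/L\le T/(6K)$. Only then does it query coin $b_\ell$, and it does so at most once. By a Chernoff bound, some stage $H_0+\ell$ absorbs more than $T$ episodes with probability at most $L2^{-T}\le1/100$.

Let $\mathcal E$ be the event that $j^*$ is never played and no coin is queried more than $T$ times. In the reference experiment it has probability at least $0.98$.

Change the law of $b_1,\dots,b_L$, one at a time, to the uniform law on $\mathcal C_{j^*}$. At each change, the rest of the experiment is a randomized test of one coin. It accepts on $\mathcal E$ and rejects before making query $T+1$. By Lemma 4.1, the probability of $\mathcal E$ falls by at most $L/N\le1/100$ in total.

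Finally, restore the true transitions of action $j^*$. This does not affect the probability of $\mathcal E$, and the experiment is now a mixture of our instances. On one of them, $\Pr(\mathcal E)\ge0.97$.

Expected regret is the expected sum of the gaps of the actions played. Every episode is in a track state at stage $h_1$, so Lemma B.2 gives expected regret at least $0.97\,KL\Delta_{h_1}/2$. By Lemma B.1 and $T=\Omega(d^2/\epsilon^2)$, this is
$$\Omega\big(H\min\{K,\ G^mK\epsilon,\ G^md^2H/\epsilon\}\big).$$
Substituting the definition of $\epsilon$ completes the proof. ∎

## C Detailed Proofs of Theorems 5.2 and 5.3

Define
$$\psi_{k,h}=z_{k,h}^2/\sigma_{k,h}^2,\qquad e_{k,h}=(V_{k,h}-V_h^*)(s_h^k),$$
$$\beta=6\sqrt d\,\iota,\qquad\Psi=3d\iota,\qquad\Gamma=C_0d^3H\iota^2,$$
where $C_0$ is a large absolute constant. Our parameters will satisfy $\alpha_h\in\{1/H,1\}$ and $\tau_h\ge2\Gamma$. We may assume $\beta_h\le K$, since otherwise the claimed bounds are trivial.

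Let $\mathbb E_{k,h}$ condition on the history up to and including $s_h^k$. The action and the weight at each stage are functions of the current state that are fixed before the episode. Inequalities that hold at all states can therefore be integrated under $\mathbb E_{k,h}$.

We use two standard facts (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12). First, since $\psi_{k,h}\le1$, we have $\sum_k\psi_{k,h}\le2\log\det\Sigma_{K+1,h}\le d\iota$. The determinant bound also limits the number of updates to $dH\iota$. Second, if $k'\le k$ is the latest update, then $\|\phi\|_{\Sigma_{k',h}^{-1}}\le\sqrt2\|\phi\|_{\Sigma_{k,h}^{-1}}$.

The definition of the weights gives
$$z_{k,h}/\sigma_{k,h}^2\le1/\tau_h,\qquad z_{k,h}\le\sqrt{\psi_{k,h}}+\tau_h\psi_{k,h}.\tag{6}$$

For $h\in\mathcal N$, let $U_{k,h+1}(s)$ be the maximum of $Q_{k,h+1}(s,\cdot)$ over the $\rho$-optimal actions. For other $h$, let $U_{k,h+1}=V_{k,h+1}$. Since $Q_{k,h+1}$ is a function of $(r_{h+1},\phi)$, identity (1) holds for $U_{k,h+1}$ and its square at every stage.

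### C.1 High-Probability Events

For $f:\mathcal S\to[-1,1]$, define
$$S_{k,h}(f)=\Big\|\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}\big(f(s_{h+1}^i)-[\mathbb P_hf](s_h^i,a_h^i)\big)\Big\|_{\Sigma_{k,h}^{-1}},\qquad W_{k,h}(f)=\sum_{i<k}\frac{z_{i,h}^2}{\sigma_{i,h}^4}[\mathbb V_hf](s_h^i,a_h^i).$$
If (1) holds for $f$, then the usual ridge decomposition gives
$$\Big\|\hat w_{k,h}(f)-\int f\,d\theta_h\Big\|_{\Sigma_{k,h}}\le\sqrt d+S_{k,h}(f).\tag{7}$$

**Lemma C.1.** With probability at least $1-\delta$, the following hold for all $k$ and $h$.

- (a) $S_{k,h}(V_{h+1}^*)\le W_{k,h}(V^*_{h+1})/\sqrt d+\sqrt d\,\iota$.
- (b) $S_{k,h}(f)\le\lambda W_{k,h}(f)+\Gamma/\lambda$ for $\lambda\in\{1,\Gamma\}$ and $f\in\{U_{k,h+1},\,U_{k,h+1}^2,\,U_{k,h+1}-V^*_{h+1}\}$.
- (c) $\sum_k\mathbb E_{k,h}\psi_{k,t}\le\Psi$ for all $t\ge h$, and $\sum_k\mathbb E_{k,h}e_{k,h+1}^2\le2\sum_ke_{k,h+1}^2+\iota$.

*Proof.* We use the argument of Pinelis (1994); Zhao et al. (2023) prove a similar self-normalized bound. Let $\xi$ be a centered random vector with $\|\xi\|\le1$. The function $F(t)=\cosh\|x+t\xi\|$ satisfies $F''(t)\le\|\xi\|^2F(t)\le\|\xi\|^2e^tF(0)$ for $t\ge0$. Taylor's formula gives
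$$\mathbb E\cosh\|x+\xi\|\le(1+\mathbb E\|\xi\|^2)\cosh\|x\|.$$

Fix $f$, $h$ and $0<\lambda\le\tau_h/2$. Multiply the sum inside $S_{k,h}(f)$ by $\Sigma_{k,h}^{-1/2}$. From $k$ to $k+1$, this vector undergoes the predictable contraction $\Sigma_{k+1,h}^{-1/2}\Sigma_{k,h}^{1/2}$ and then receives a centered increment. The increment has norm at most $2/\tau_h$ by (6), and its conditional second moment is at most $W_{k+1,h}(f)-W_{k,h}(f)$.

Hence $\cosh(\lambda S_{k,h}(f))\exp(-\lambda^2W_{k,h}(f))$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$,
$$S_{k,h}(f)\le\lambda W_{k,h}(f)+\log(2/\delta')/\lambda\quad\text{for all }k.$$
Taking $\lambda=1/\sqrt d$ gives (a).

Each $Q_{k,h+1}$ is a minimum of at most $dH\iota$ functions $[r_{h+1}+\phi^\top w+\beta_{h+1}\|\phi\|_X]_{[0,1]}$, with $\|w\|_2\le HK$ and $0\preceq X\preceq I$. Discretizing $w$ and $X$ gives a deterministic $(1/K)$-net, in supremum norm, for all functions in (b). Its log-cardinality is $O(d^3H\iota^2)$. By (6), passing to the net changes $S_{k,h}-\lambda W_{k,h}$ by at most $2/\tau_h+4\lambda/\tau_h^2\le2/\lambda$. A union bound gives (b).

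Finally, $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ for $Y\in[0,1]$. So for an adapted sequence in $[0,1]$, the sum of conditional means is at most twice the realized sum plus $2\log(1/\delta')$, with probability at least $1-\delta'$. A union bound gives (c). ∎

From now on we work on this event.

### C.2 Confidence Bounds

A nonnegative sequence has *profile* $(A,B)$ if it is bounded termwise by $x_k+y_k$, where $x,y\ge0$, $\|x\|_2\le A$ and $\|y\|_1\le B$. Its sum is then at most $A\sqrt K+B$. If its terms are at most $1$, its squares sum to at most $2A^2+2B$.

In the next two lemmas, fix $h$. **Assume that $Q_{k,h+1}\ge Q^*_{h+1}$ for all $k$, and that $(e_{k,h+1})_k$ has profile $(A,B)$.** We omit stage indices in the proofs. Monotonicity gives $V^*\le U_k\le V_k\le V_i$ and $U_k\le U_i$ for $i\le k$.

**Lemma C.2.** For all $k$,
$$\|\hat w_{k,h}(V_{k,h+1})-w_h^*\|_{\Sigma_{k,h}}\le(3\sqrt d\,\iota+A)/\alpha_h+B/\tau_h.$$

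*Proof.* Since $W_k(V^*)\le d\iota/\alpha$, inequality (7) and Lemma C.1(a) bound the error of $\hat w_k(V^*)$ by $3\sqrt d\,\iota/\alpha$.

By monotonicity, we can write $(V_k-V^*)(s_{h+1}^i)=x_i+y_i$ with $\|x\|_2\le A$ and $\|y\|_1\le B$. The part $x$ contributes at most $(\sum_ix_i^2/\sigma_i^2)^{1/2}\le A/\alpha$. The part $y$ contributes at most $\sum_i|y_i|z_i/\sigma_i^2\le B/\tau$. ∎

**Lemma C.3.** Suppose also that $\alpha_h=1/H$, $\beta_h=\beta$, $B\ge\max\{A^2,\Gamma\}$, $\tau_h\ge18\sqrt{\Gamma B}$, and
$$\sum_{i<k}(V_{k,h+1}-U_{k,h+1})(s_{h+1}^i)\le\tau_h\quad\text{for all }k.\tag{8}$$
Let $J(x)=2x-x^2$. Then for all $k$, and for every possible state and action at stage $h$,
$$Q_h^*\le Q_{k,h}\le r_h+\mathbb P_hV_{k,h+1}+3\beta\|\phi\|_{\Sigma_{k,h}^{-1}},\tag{9}$$
$$z_{k,h}\le\sqrt{(1/H+2\mathbb V_hU_{k,h+1})\,\psi_{k,h}}+\tau_h\psi_{k,h},\tag{10}$$
$$\mathbb V_hU_{k,h+1}\le J(V_{k,h})-\mathbb P_hJ(U_{k,h+1}).\tag{11}$$

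*Proof.* By (6) and (8), replacing $V_k$ by $U_k$ moves $\hat w_k(V_k)$ by at most $1$ and $\hat w_k(V_k^2)$ by at most $2$, in $\Sigma_k$-norm.

We always have $W_k(f)\le Hd\iota\le\Gamma$. So (7) and Lemma C.1(b) with $\lambda=1$ show that both moments of $U_k$ are estimated to within $3\Gamma z_k$. Therefore
$$|\hat v_k-\mathbb VU_k|\le9\Gamma z_k\le\tau z_k/2.$$
This gives $\mathbb VU_k\le\frac32\sigma_k^2$. It also shows that either $\sigma_k^2=\tau z_k$ or $\sigma_k^2\le1/H+2\mathbb VU_k$, which proves (10).

For $i\le k$, the variance of $U_k-V^*$ at the $i$-th sample is at most $\mathbb E_{i,h}e_{i,h+1}^2$. These bounds sum to at most $9B$ by Lemma C.1(c). Hence $W_k(U_k-V^*)\le9B/\tau^2\le1/\Gamma$, and Lemma C.1(b) with $\lambda=\Gamma$ gives $S_k(U_k-V^*)\le2$.

Next, $\mathbb VV^*\le2\mathbb VU_i+2\mathbb V(U_i-V^*)$ at the $i$-th sample. Thus $W_k(V^*)\le3d\iota+2/\Gamma$, and $S_k(V^*)\le5\sqrt d\,\iota$. Adding these bounds in (7) gives
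$$|\phi^\top\hat w_k(V_k)-\mathbb PU_k|\le\beta\|\phi\|_{\Sigma_k^{-1}}.$$

Applied at the latest update, this proves the upper bound in (9). Applied at all earlier updates, it gives $Q_{k,h}\ge\min\{1,r_h+\mathbb PU_k\}$ by monotonicity. So $Q_{k,h}\ge Q_h^*$ and $V_{k,h}\ge\mathbb PU_k$. Finally, $\mathbb VU_k=J(\mathbb PU_k)-\mathbb PJ(U_k)$, and $J$ is increasing on $[0,1]$. This proves (11). ∎

### C.3 Proof of Theorem 5.2

Let $\ell(h)=|\mathcal N\cap[h,H]|$, and put
$$q=36\sqrt\Psi,\qquad A_\ell=12q^\ell\beta\sqrt{H\Psi},\qquad B_\ell=q^{2\ell}\big((108\beta H\Psi)^2\Gamma+4\Gamma^2\big).$$
Take $\kappa_h=\infty$. With $j=\ell(h+1)$, choose
$$(\alpha_h,\beta_h,\tau_h)=\begin{cases}(1/H,\ \beta,\ 18\sqrt{\Gamma B_j}),&h\notin\mathcal N,\\(1,\ 3A_j,\ B_j/A_j),&h\in\mathcal N.\end{cases}$$

We prove by backward induction that $Q_{k,h}\ge Q_h^*$ and that
$$g_{k,h}:=(V_{k,h}-V_h^{\pi_k})(s_h^k)\ge e_{k,h}$$
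has profile $(A_{\ell(h)},B_{\ell(h)})$. Both claims are trivial at stage $H+1$.

If $h\notin\mathcal N$, the left side of (8) vanishes, and Lemma C.3 applies. If $h\in\mathcal N$, Lemma C.2 gives $Q_h^*\le Q_{k,h}\le Q_h^*+3\beta_h\|\phi\|_{\Sigma_{k,h}^{-1}}$. In both cases (9) holds with $\beta_h$ in place of $\beta$. Unrolling it gives
$$g_{k,h}\le3\sum_{t\ge h}\beta_t\,\mathbb E_{k,h}z_{k,t}.$$

Write $\ell=\ell(h)$ and $\bar\psi_{k,t}=\mathbb E_{k,h}\psi_{k,t}$. The sums below run over $t\ge h$. Inequality (11) telescopes on each run of consecutive stages outside $\mathcal N$, so
$$\sum_{t\notin\mathcal N}\mathbb E_{k,h}\mathbb V_tU_{k,t+1}\le\ell+1.$$
By (6), (10) and Cauchy–Schwarz, $g_{k,h}\le x_k+y_k$ with
$$x_k=3\beta\Big((2\ell+3)\sum_{t\notin\mathcal N}\bar\psi_{k,t}\Big)^{1/2}+3\sum_{t\in\mathcal N}\beta_t\bar\psi_{k,t}^{1/2},\qquad y_k=3\sum_t\beta_t\tau_t\bar\psi_{k,t}.$$
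Lemma C.1(c) now gives
$$\|x\|_2\le3\beta\sqrt{(2\ell+3)H\Psi}+9\sqrt\Psi\sum_{j<\ell}A_j\le A_\ell,$$
$$\|y\|_1\le54\beta H\Psi\sqrt{\Gamma B_\ell}+9\Psi\sum_{j<\ell}B_j\le B_\ell.$$
In each line, both terms are at most half of the right side. This closes the induction.

In the original scale, the regret is at most $H\sum_kg_{k,1}\le H(A_m\sqrt K+B_m)$, which is the claimed bound. ∎

### C.4 Proof of Theorem 5.3

Now let $\mathcal D=(\mathcal N\cup(\mathcal N+1))\cap[H]$ and $\ell(h)=|\mathcal D\cap[h,H]|$. Put
$$A=3\beta H\sqrt\Psi,\qquad\bar\beta=6HA,\qquad B_\ell=(144\bar\beta\Psi)^\ell(72\bar\beta\Psi H)^2\,\Gamma/\rho.$$
Take $\alpha_h=1/H$ and $\beta_h=\beta$ at all stages. Set $\kappa_h=\rho/\bar\beta$ if $h-1\in\mathcal N$, and $\kappa_h=\infty$ otherwise. Set $\tau_h=18B_{\ell(h+1)}$ if $h\in\mathcal D$, and $\tau_h=18\sqrt{\Gamma B_{\ell(h+1)}}$ otherwise. With $\ell=\ell(h)$, these choices give
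$$2\bar\beta\Psi\sum_{t\ge h}\tau_t\le36\bar\beta\Psi\Big(H\sqrt{\Gamma B_\ell}+\sum_{j<\ell}B_j\Big)\le B_\ell.\tag{12}$$
At a forced step, $\tau_hz_{k,h}>\tau_h\kappa_h\ge1$, and hence $z_{k,h}=\tau_h\psi_{k,h}$.

We prove by backward induction that (9)–(11) hold at stage $h$ and that $(e_{k,h})_k$ has profile $(A,B_{\ell(h)})$.

**Stages with $h-1\in\mathcal N$.** Lemma C.2 and the induction hypothesis give, for every action,
$$Q_{k,h}\le Q_h^*+\sqrt2(2HA+1+\beta)\|\phi\|_{\Sigma_{k,h}^{-1}}\le Q_h^*+\bar\beta\|\phi\|_{\Sigma_{k,h}^{-1}}.\tag{13}$$
A forced step plays the most uncertain action, so it has $e_{k,h}\le\bar\beta z_{k,h}=\bar\beta\tau_h\psi_{k,h}$.

**Condition (8).** Only $h\in\mathcal N$ with $h<H$ needs checking. Let $i\le k$, and suppose that step $(i,h+1)$ is not forced. By (13), all actions at $s_{h+1}^i$ satisfy $Q_{k,h+1}\le Q_{i,h+1}\le Q^*_{h+1}+\rho$. An action that is not $\rho$-optimal then has $Q_{k,h+1}<V^*_{h+1}$. Hence $V_{k,h+1}=U_{k,h+1}$ at that state.

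If the step is forced, the difference is at most $e_{i,h+1}\le\bar\beta\tau_{h+1}\psi_{i,h+1}$. The sum in (8) is thus at most $\bar\beta\tau_{h+1}d\iota\le B_{\ell(h+1)}\le\tau_h$, by (12). So Lemma C.3 applies at stage $h$.

**The profile.** At a greedy step, (9) gives $e_{k,t}\le3\beta z_{k,t}+\mathbb E_{k,t}e_{k,t+1}$. Combining this with the bound for forced steps and with (6),
$$e_{k,h}\le\sum_{t\ge h}\Big(3\beta\sqrt{\mathbb E_{k,h}\psi_{k,t}}+2\bar\beta\tau_t\,\mathbb E_{k,h}\psi_{k,t}\Big).$$
By Lemma C.1(c) and (12), the profile is $(A,B_{\ell(h)})$. This closes the induction.

**The regret.** Let $B=B_{2m}$, and let $F=\sum_{k,t}\mathbb E_{k,1}\mathbf 1\{(k,t)\text{ is forced}\}$. The indicator is at most $\tau_t\psi_{k,t}\bar\beta/\rho$, so $F\le B/\rho$ by (12).

We have $U_{k,t}=V_{k,t}$ at every state where the step is not forced. Summing (11) therefore gives $\sum_{k,t}\mathbb E_{k,1}\mathbb V_tU_{k,t+1}\le K+F$. Unroll (9), charge $1$ to each forced step, and apply (10) with Cauchy–Schwarz. The normalized regret is at most
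$$3\beta\sqrt{(3K+2F)H\Psi}+3\beta\Psi\sum_t\tau_t+F\le3\beta\sqrt{3KH\Psi}+4B/\rho.$$
Since $B\le(dH\iota)^{O(m+1)}/\rho$, returning to the original scale completes the proof. ∎
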